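\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\par\medskip}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cov}{\operatorname{cov}}

\title{An elementary proof of the divergence of the GHK variance\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Geweke-Hajivassiliou-Keane (GHK) estimator of the probability that a Gaussian AR(1) process stays in an interval for $T$ steps. \citet{Ridgway2014} proved, by means of the central limit theorem for Markov chains, that its normalized second moment diverges. We give a short proof that uses no limit theorem. Given the states at even times, those at odd times are independent, and each of them multiplies the relative second moment by at least a constant $\lambda>1$. Jensen's inequality does the rest. The bound holds for every $T$ and is exponential in $T$, where the original one is exponential in $\sqrt T$.

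The same argument applies to autoregressions with time-varying coefficients.
\end{abstract}

\section{Introduction}
The likelihood of a probit model, like many other quantities in statistics, has the form
\begin{equation}
\label{eq:orthant}
\mathbb{P}\left(a_t\le Y_t\le b_t,\ t=1,\dots,d\right),
\end{equation}
where $Y$ is a Gaussian vector. A standard way to estimate it is the GHK importance sampler \citep{Geweke1991,Genz1992,Hajivassiliou1996}. \citet[Proposition 3.1]{Ridgway2014} showed that this sampler degenerates as the dimension grows, even when $Y$ is a first order autoregression (AR(1)). That proposition is the theoretical case for replacing GHK by a particle method, and it is the subject of this note.

Two approaches to such a result are available. The first is Ridgway's. He checks a drift condition to obtain $V$-uniform ergodicity, applies the Markov chain central limit theorem \citep{Meyn2009} to the logarithm of the weight, and returns to moments through the continuous mapping theorem, the portmanteau lemma and Jensen's inequality. Doeblin's condition could replace the drift computation, but the argument would still rest on the central limit theorem. The second approach is spectral. \citet[Proposition 4, Theorem 1 and Section 4.1]{Whiteley2014} use a Perron-Frobenius theory for nonnegative kernels to show that, under strong mixing, the relative second moment of sequential importance sampling has an exponential growth rate. They also show that the rate vanishes only for the proposal twisted by the leading eigenfunction. See \citet{Glynn1994} for earlier work on such rates. Exponential growth is thus a known phenomenon, and our contribution is the proof.

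In this paper we obtain Ridgway's proposition from one conditioning and Jensen's inequality, with no limit theorem and no eigenfunction. The device of freezing some variables so that the others become independent is classical. It appears in local limit theorems for Gibbs fields \citep{Dobrushin1977}, and \citet{Dolgopyat2021} use Markov bridges to bound the variance of an additive functional from below. Here we apply it directly to a product of weights, for which the ratio of the second moment to the squared mean factorizes exactly.

Section \ref{sec:GHK} recalls the estimator. Section \ref{sec:Markov} states the result, Section \ref{sec:ext} extends it to time-varying coefficients, and Section \ref{sec:ccl} concludes. The proofs are in the appendices and use none of the results cited above.

\paragraph{Notations}
The standard normal density and distribution function are $\varphi$ and $\Phi$. We abbreviate $(x_i,\dots,x_j)$ to $x_{i:j}$, and write $\V$ for the variance and $\Vert f\Vert$ for the supremum norm. A distribution and its density share the same symbol.

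\section{The GHK simulator}
\label{sec:GHK}
Let $f_t(\cdot\mid y_{1:t-1})$ be the density of $Y_t$ given the preceding coordinates. For $t=1,\dots,d$ in turn, GHK draws $X_t$ from $f_t(\cdot\mid X_{1:t-1})$ truncated to $[a_t,b_t]$. The path receives the weight
\[
W=\prod_{t=1}^d\int_{a_t}^{b_t}f_t(y\mid X_{1:t-1})\,\dd y .
\]
On the rectangle, the weight times the density of the path is the density of $Y$. Hence $\E W$ equals \eqref{eq:orthant}. The estimator is the mean of $M$ independent weights, and its relative variance is
\begin{equation}
\label{eq:relvar}
\frac1M\left(\frac{\E[W^2]}{(\E W)^2}-1\right).
\end{equation}

\section{The Markovian case}
\label{sec:Markov}
\subsection{The AR(1) example}
Take $Y_t=\varrho Y_{t-1}+\varepsilon_t$, with independent standard normal $\varepsilon_t$ and $0<\vert\varrho\vert<1$. Let every interval be $[0,b]$, with $0<b<\infty$. GHK then simulates a Markov chain $(X_t)_{t\ge0}$ on $[0,b]$ with transition density
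\begin{equation}
\label{eq:kernel}
p(x,y)=\frac{\varphi(y-\varrho x)}{w(x)},\qquad w(x)=\Phi(b-\varrho x)-\Phi(-\varrho x).
\end{equation}
Its weight in dimension $T+1$ is $w(X_0)W_T$, where
\[
W_T=\prod_{t=1}^T w(X_t).
\]
The probability density $\pi(x)\propto w(x)e^{-(1-\varrho^2)x^2/2}$ on $[0,b]$ is invariant, because
$\pi(x)p(x,y)\propto e^{\varrho xy-(x^2+y^2)/2}$ is symmetric. A subscript $\pi$ refers to the stationary chain. We put $\psi=\log w$ and $m=\E_\pi\psi(X)$.

Ridgway's statement involves the series $\tau=2\sum_{k\ge1}\cov(X_0,X_k)$. The central limit theorem would produce $2\sum_{k\ge1}\cov(\psi(X_0),\psi(X_k))$ instead, so we let $\tau$ stand for either series.

\begin{prop}
\label{prop:main}
There are constants $\lambda>1$ and $c>0$, depending only on $\varrho$ and $b$, such that for every law of $X_0$ on $[0,b]$ and every $T\ge1$,
\begin{equation}
\label{eq:main}
\E[W_T^2]\ \ge\ \lambda^{T/2}\,(\E W_T)^2\ \ge\ c^2\lambda^{T/2}e^{2Tm}.
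\end{equation}
The series $\tau$ converges absolutely, and
\begin{equation}
\label{eq:ridgway}
\liminf_{T\to\infty}\left\{\E\left[\frac{W_T^2}{e^{2Tm}}\right]\right\}^{1/\sqrt T}=+\infty>\exp\left\{\V_\pi[\psi(X)]+\tau\right\}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The inequality between the two ends of \eqref{eq:ridgway} is Proposition 3.1 of \citet{Ridgway2014}. The first inequality in \eqref{eq:main} says more, since it normalizes by the probability being estimated. By \eqref{eq:relvar}, GHK run from a fixed $X_0$ has relative variance at least $(\lambda^{T/2}-1)/M$.

\begin{rmk}
The original statement does not exclude $\varrho=0$, but this value has to be excluded. In that case $w$ is constant and the $X_t$ are independent, so both ends of \eqref{eq:ridgway} equal $1$ and the strict inequality fails.
\end{rmk}

\begin{rmk}
If $X_0$ is allowed to lie outside $[0,b]$, apply \eqref{eq:main} to the chain $(X_{t+1})_{t\ge0}$. The omitted factor $w(X_1)$ lies between $\min_{[0,b]}w>0$ and $1$, so \eqref{eq:main} still holds up to constant factors.
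\end{rmk}

\subsection{Skewness}
\citet[Remark 3.1]{Ridgway2014} also notes that his proof yields a log-normal limit, and states that the normalized third moment grows exponentially. Our argument gives no limit law, but the growth follows from \eqref{eq:main}. Let $U=W_T/\E W_T$ and $v=\V[U]\ge\lambda^{T/2}-1$. Since $\E U=1$, the Cauchy-Schwarz inequality gives $\E[U^3]\ge(\E[U^2])^2=(1+v)^2$. Therefore
\[
\frac{\E[(U-1)^3]}{v^{3/2}}=\frac{\E[U^3]-1-3v}{v^{3/2}}\ \ge\ v^{1/2}-v^{-1/2}.
\]

\section{Extension}
\label{sec:ext}
The proof of the first inequality in \eqref{eq:main} needs no invariant distribution. It therefore also covers the model $Y_t=\varrho_tY_{t-1}+\sigma_t\varepsilon_t$, with a fixed start $Y_0=x_0$ and intervals $[a_t,b_t]$.

\begin{prop}
\label{prop:ext}
Suppose that the parameters $(a_t,b_t,\varrho_t,\sigma_t)$ all lie in one compact subset $K$ of $\{(a,b,\varrho,\sigma)\in\mathbb{R}^4:\ a<b,\ \varrho\ne0,\ \sigma>0\}$. Then there is $\lambda>1$, depending only on $K$ and $x_0$, such that for every $T\ge1$ the GHK weight $W$ in dimension $T+1$ satisfies $\E[W^2]\ge\lambda^{T/2}(\E W)^2$.
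\end{prop}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\section{Conclusion}
\label{sec:ccl}
For an autoregression, the degeneracy of GHK follows from a fact about three consecutive states: the weight of the middle one remains random when its two neighbors are known. Every second coordinate therefore costs a fixed factor in relative second moment, and the number of draws needed for a given relative variance is exponential in the dimension.

\appendix
\section{Proof of Proposition \ref{prop:main}}
\label{app:main}

\paragraph{The constants.}
The functions $w$, $p$ and $\pi$ are continuous and positive on their compact domains. For $x,z\in[0,b]$, let $q_{x,z}$ be the probability density on $[0,b]$ proportional to $y\mapsto p(x,y)p(y,z)$. Set
\[
\lambda=\min_{x,z\in[0,b]}\frac{\int w^2q_{x,z}}{\left(\int w\,q_{x,z}\right)^2},
\qquad
c=\min_{x,y\in[0,b]}\frac{p(x,y)}{\pi(y)}.
\]
Both minima are attained by continuity, so $c>0$. Since $w'(0)=\varrho\{\varphi(0)-\varphi(b)\}\ne0$, the function $w$ is not constant on $[0,b]$. It thus has positive variance under every $q_{x,z}$, so $\lambda>1$.

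\paragraph{First inequality in \eqref{eq:main}.}
Let $n=\lceil T/2\rceil$ and $\G=\sigma(X_0,X_2,\dots,X_{2n})$. Given $X_0=x_0$, the density of $X_{1:2n}$ is
\[
\prod_{k=1}^n p(x_{2k-2},x_{2k-1})\,p(x_{2k-1},x_{2k}).
\]
Hence, given $\G$, the variables $X_{2k-1}$, $1\le k\le n$, are independent with densities $q_{X_{2k-2},X_{2k}}$. Write $W_T=A\prod_{k=1}^nw(X_{2k-1})$, where $A$ collects the factors with even index and is $\G$-measurable. Then
\[
\E[W_T^2\mid\G]=A^2\prod_{k=1}^n\E[w(X_{2k-1})^2\mid\G]
\ \ge\ \lambda^nA^2\prod_{k=1}^n\E[w(X_{2k-1})\mid\G]^2=\lambda^n\,\E[W_T\mid\G]^2 .
\]
Taking expectations and using Jensen's inequality gives $\E[W_T^2]\ge\lambda^{T/2}(\E W_T)^2$.

\paragraph{Second inequality in \eqref{eq:main}.}
The density of $X_1$ is at least $c\pi$, and $W_T$ is a positive function of $X_{1:T}$. By the Markov property and Jensen's inequality,
\[
\E W_T\ \ge\ c\,\E_\pi W_T\ \ge\ c\exp\{\E_\pi\log W_T\}=c\,e^{Tm}.
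\]

\paragraph{Proof of \eqref{eq:ridgway}.}
By \eqref{eq:main}, the sequence on the left is at least $c^{2/\sqrt T}\lambda^{\sqrt T/2}$, which tends to infinity.

It remains to check that the right side is a finite number. The function $\psi$ is bounded, so only $\tau$ is in question. Let $P$ be the transition operator, and let $f$ be bounded with $\int f\pi=0$. Then $Pf(x)=\int\{p(x,y)-c\pi(y)\}f(y)\,\dd y$, where the expression in braces is nonnegative and integrates to $1-c$. As $Pf$ again has mean zero under $\pi$, induction gives $\Vert P^kf\Vert\le(1-c)^k\Vert f\Vert$. (In particular $\pi$ is the only invariant distribution.) Thus
\[
\vert\cov(f(X_0),f(X_k))\vert=\vert\cov(f(X_0),P^kf(X_0))\vert\le(1-c)^k\Vert f\Vert^2 .
\]
Taking $f(x)=x-\E_\pi X$ or $f=\psi-m$ shows that both versions of $\tau$ converge absolutely.\hfill$\square$

\section{Proof of Proposition \ref{prop:ext}}
\label{app:ext}
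Here $W=w_1(x_0)\prod_{t=1}^Tw_{t+1}(X_t)$, with
\[
w_t(x)=\Phi\left(\frac{b_t-\varrho_tx}{\sigma_t}\right)-\Phi\left(\frac{a_t-\varrho_tx}{\sigma_t}\right).
\]
The derivative of $w_t$ vanishes only at $(a_t+b_t)/(2\varrho_t)$, so $w_t$ is not constant on any interval of positive length. Given $X_{t-1}=x$ and $X_{t+1}=z$, the state $X_t$ has the positive density
\[
q(y)\propto\frac1{w_{t+1}(y)}\,
\varphi\left(\frac{y-\varrho_tx}{\sigma_t}\right)
\varphi\left(\frac{z-\varrho_{t+1}y}{\sigma_{t+1}}\right),\qquad y\in[a_t,b_t].
\]
The ratio $\int w_{t+1}^2q\,\big/\left(\int w_{t+1}q\right)^2$ therefore exceeds $1$. It is a continuous function of $x$, $z$ and the parameters at times $t$ and $t+1$. Choose $L$ such that $[-L,L]$ contains $x_0$ and every interval allowed by $K$, and let $\lambda>1$ be the minimum of the ratio over $[-L,L]^2\times K^2$. With this $\lambda$, the conditioning on even times in Appendix \ref{app:main} applies unchanged and gives the result.\hfill$\square$

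\end{document}
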